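# Diminishing Returns to the Margin of Reliability in Acyclic Project Networks with Log-Concave Integer Durations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether each additional unit of margin improves the reliability of a stochastic project by a smaller factor than the unit before it. For every acyclic network, planar or not, we show that if the task durations are independent integers with log-concave distribution functions, then the completion time has a log-concave distribution function. When each task is late by one unit with a probability strictly between 0 and 1, the returns decrease strictly until the reliability reaches 1. The corresponding theorem holds for shortest paths in any graph whose lengths are independent nonnegative integers with increasing failure rate. For source-sink planar acyclic graphs, it follows that the weighted number of $r$-path subsets is log-concave in $r$. The scheduling theorem fails if the project has time windows that delays can make infeasible.

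**Keywords:** performability, PERT, log-concavity, increasing failure rate, percolation, path subsets

## 1 Introduction

A planner who cannot rely on the scheduled task times protects a project by promising a later completion date. Ball, Hagstrom, and Provan [2, 3] call this kind of over-design a *margin of reliability*. They fix the margin at one or two units and compute the reliability of a minimally designed source-sink planar network by counting the arc sets that lie in one or two paths.

A planner must also choose the margin, and for this it matters how the reliabilities at different margins are related. If one extra day does little for a project, can a second extra day do a great deal? We state the question for the scheduling model of [2, 3].

MARGIN PROBLEM

**Given:** An acyclic source-sink graph $G=(V,E,s,t)$, integer nominal task times $a_e$, and probabilities $0<p_e<1$.

**Stochastic model:** Independently, task $e$ takes time $a_e$ with probability $p_e$, and time $a_e+1$ otherwise. Let $R_r$ be the probability that the project finishes at most $r$ units after its nominal completion time.

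**To decide:** Whether the *return* $R_{r+1}/R_r$ decreases with $r$.

Equivalently, is the sequence $R_r$ log-concave? For continuous durations with log-concave densities, the analogous statement follows from Prékopa's theorem [13], because the completion time is a convex function of the durations. That argument does not apply to integer durations.

Some integer cases are known. Series-parallel networks are covered by the classical closure of increasing failure rate under sums and minima; see Barlow and Proschan [4]. Baslingker, Krishnapur, and Madiman [5] prove the stronger property of a log-concave mass function for exactly solvable models, including geometric durations on the planar grid. For shortest paths with lengths 0 and 1 in a general graph, the inequality of van den Berg and Kesten [9] shows that the tail probabilities are submultiplicative, which is weaker than log-concavity. We know of no earlier log-concavity theorem for longest or shortest paths with integer lengths in general networks.

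We answer the Margin Problem affirmatively for every acyclic graph, with strict inequalities until the reliability reaches 1. The non-strict inequality holds for all independent integer durations with log-concave distribution functions. This hypothesis cannot be weakened, as a network with one arc shows. The theorem also has a form for several release dates and deadlines.

The proof replaces each random length by a family of arcs, one for each departure time and each possible length. Log-concavity is exactly what allows these arcs to fail independently. Changing the margin then amounts to changing the terminal sets of a percolation model, and a correlation inequality of the van den Berg–Kahn type applies.

Section 2 supplies definitions and the correlation inequality. Section 3 treats shortest paths. Section 4 derives the results for projects and path subsets, and gives a counterexample for projects with time windows. Section 5 discusses applications and remaining questions.

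## 2 Background Material

### 2.1 Graph and Distribution Preliminaries

Graphs are finite and directed unless stated otherwise, and may have parallel arcs. The terminals $s$ and $t$ are distinct, and some path joins $s$ to $t$. For vectors $x$ and $x'$, we write $x\vee x'$ and $x\wedge x'$ for the coordinatewise maximum and minimum.

A monotone nonnegative sequence $H$ is *log-concave* if
$$H(j)^2\ge H(j-1)H(j+1)\quad\text{for all } j. \tag{1}$$

**Definition.** An integer random variable $c$ has *increasing failure rate* (is *IFR*) if $H(j)=P(c\ge j)$ is log-concave. It is *strictly IFR* if, in addition, (1) is strict whenever $P(c=j)>0$.

Thus $w$ has a log-concave distribution function exactly when $-w$ is IFR. Binomial, Poisson, geometric, and discrete uniform variables are IFR, and so are their negatives. A constant, or a variable supported on two consecutive integers, is strictly IFR.

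### 2.2 An Inequality for Directed Percolation

We use the four functions theorem of Ahlswede and Daykin [1]. It says that if nonnegative functions on the subsets of a finite set satisfy
$$\phi_1(N)\,\phi_2(N')\le \phi_3(N\cup N')\,\phi_4(N\cap N')\quad\text{for all }N,N',$$
then $(\sum\phi_1)(\sum\phi_2)\le(\sum\phi_3)(\sum\phi_4)$.

Let the arcs of a finite directed graph be open independently, with arbitrary probabilities. For node sets $U$ and $D$, write $U\not\to D$ if no open path leads from $U$ to $D$. Paths without arcs count, so this event requires $U\cap D=\emptyset$.

The next lemma is a two-sided form of inequalities due to Belitsky, Ferrari, Konno, and Liggett [6], van den Berg and Kahn [8], and van den Berg, Häggström, and Kahn [7]. The induction is that of [8]. We include it in order to have the exact statement that we need.

**Lemma 2.1** *For any node sets $U,U',D,D',X,Y$,*
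$$
\begin{aligned}
&P(U\cup X\not\to D\text{ and }U\not\to D\cup Y)\;P(U'\not\to D')\\
&\qquad\le P(U\cup U'\cup X\not\to D\cap D')\;P(U\cap U'\not\to D\cup D'\cup Y).
\end{aligned}\tag{2}
$$

**Proof:** We use induction on the number of nodes. If $U\cap U'$ and $D\cap D'$ are both empty, the right side is 1. Reversing all arcs exchanges the roles of $(U,U',X)$ and $(D,D',Y)$, so we may assume that there is a node $z\in U\cap U'$. We may also assume $z\notin D\cup D'\cup Y$, since otherwise the left side is 0.

Let $N$ be the random set of nodes other than $z$ that are heads of open arcs leaving $z$. It is independent of the arcs of $G-z$. Its law $\mu$ is a product measure, so
$$\mu(N)\mu(N')=\mu(N\cup N')\mu(N\cap N').$$
If $z\in S$ and $z\notin T$, then $S\not\to T$ in $G$ exactly when $(S\setminus\{z\})\cup N\not\to T$ in $G-z$.

Delete $z$ from $U$, $U'$, and $X$, and let $P'$ denote probability in $G-z$. The four probabilities in (2) are, in order, $\sum_N\mu(N)f_i(N)$ for $i=1,\dots,4$, where
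$$
\begin{aligned}
f_1(N)&=P'(U\cup N\cup X\not\to D\text{ and }U\cup N\not\to D\cup Y),\\
f_2(N)&=P'(U'\cup N\not\to D'),\\
f_3(N)&=P'(U\cup U'\cup N\cup X\not\to D\cap D'),\\
f_4(N)&=P'((U\cap U')\cup N\not\to D\cup D'\cup Y).
\end{aligned}
$$
Apply the induction hypothesis to the source sets $U\cup N$ and $U'\cup N'$. Their intersection contains $(U\cap U')\cup(N\cap N')$, and shrinking a source set cannot decrease the probability of disconnection. Hence
$$f_1(N)f_2(N')\le f_3(N\cup N')f_4(N\cap N').$$
The four functions theorem, with $\phi_i=\mu f_i$, gives (2). ∎

## 3 The Shortest Path Problem

In this section $G$ may contain cycles. Its arcs have independent integer IFR lengths $c_e$, and $\delta(u,v)$ is the length of a shortest $(u,v)$-path, or $\infty$ if there is none.

Fix node sets $I$ and $O$. For $\alpha\in\mathbb Z^I$ and $\beta\in\mathbb Z^O$, define
$$\Phi(\alpha,\beta)=P\big(\alpha_u+\delta(u,v)\ge\beta_v\text{ for all }u\in I,\ v\in O\big).$$
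Until Theorem 3.5 we assume that all lengths are nonnegative.

### 3.1 A Time-Expanded Network

A geometric length is the waiting time for a success in independent trials. This familiar fact underlies Richardson's growth model [14]. We extend the representation to every IFR length.

Let $H_e(j)=P(c_e\ge j)$. For $j\ge-1$ and $a\ge0$, put
$$\sigma_e(j)=\frac{H_e(j+1)}{H_e(j)},\qquad \rho_e(a)=\frac{\sigma_e(a)}{\sigma_e(a-1)},$$
with $0/0$ read as 0. Then $\sigma_e(-1)=1$. The IFR property says that $\sigma_e$ is nonincreasing, so $0\le\rho_e(a)\le1$. Telescoping twice gives
$$H_e(j)=\prod_{i=0}^{j-1}\sigma_e(i)=\prod_{a=0}^{j-1}\rho_e(a)^{\,j-a}\qquad(j\ge0).\tag{3}$$

**Definition.** The *time-expanded network* has node set $V\times\mathbb Z$ and two kinds of arcs.

1. There is a *waiting arc* from $(v,\tau)$ to $(v,\tau+1)$, which is always open.
2. For each arc $e=(u,v)$, each $\tau\in\mathbb Z$, and each $a\ge0$, there is a *copy* $(e,\tau,a)$ from $(u,\tau)$ to $(v,\tau+a)$. It is closed with probability $\rho_e(a)$, independently of all other copies.

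A traveler who is at the tail of $e$ at time $\tau$ can use $e$ to reach its head by time
$$g_e(\tau)=\min\{\tau'+a:\ \tau'\ge\tau\text{ and }(e,\tau',a)\text{ is open}\}.$$

**Lemma 3.1** *The random functions $g_e$ are independent and nondecreasing, and $g_e(\tau)\ge\tau$. For each fixed $\tau$, the variable $g_e(\tau)-\tau$ has the same law as $c_e$.*

**Proof:** The first sentence follows from the definition. The event $g_e(\tau)\ge\tau+j$ says that every copy $(e,\tau',a)$ with $\tau\le\tau'<\tau+j-a$ is closed. For each $a<j$ there are $j-a$ such copies. By (3), the event has probability $H_e(j)$. ∎

Define the node sets
$$U(\alpha)=\{(u,\tau):u\in I,\ \tau\ge\alpha_u\},\qquad D(\beta)=\{(v,\tau):v\in O,\ \tau<\beta_v\}.$$

**Proposition 3.2** $\Phi(\alpha,\beta)=P\big(U(\alpha)\not\to D(\beta)\big)$.

**Proof:** Let $T_v$ be the least $\tau$ for which $(v,\tau)$ can be reached from $U(\alpha)$, or $\infty$ if there is none. Then $U(\alpha)\not\to D(\beta)$ exactly when $T_v\ge\beta_v$ for all $v\in O$. It therefore suffices to show that the vector $(T_v)$ has the same law as the vector with entries $\min_{u\in I}(\alpha_u+\delta(u,v))$.

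By monotonicity, $T_v$ is the minimum of $g_{e_k}\circ\cdots\circ g_{e_1}(\alpha_u)$ over all walks $e_1,\dots,e_k$ from a node $u\in I$ to $v$. Since the $g_e$ are nondecreasing and $g_e(\tau)\ge\tau$, Dijkstra's algorithm computes these minima; see Dreyfus [10]. The algorithm starts with labels $\alpha_u$ on $I$ and $\infty$ elsewhere. It repeatedly settles an unsettled node $u$ of least finite label, breaking ties by a fixed rule. For each arc $e=(u,v)$ with $v$ unsettled, it lowers the label of $v$ to $g_e(T_u)$ if that is smaller.

Each function $g_e$ is evaluated at most once, at an argument determined by earlier evaluations of other functions. By Lemma 3.1, conditional on all earlier evaluations, $g_e(T_u)-T_u$ has the law of $c_e$. The same is true when the algorithm is run with the functions $\tau\mapsto\tau+c_e$. The two runs therefore have the same law, and so do their outputs. ∎

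### 3.2 The Inequalities

No arc of the time-expanded network goes backward in time. Each event below therefore depends only on a finite interval of times, and we apply Lemma 2.1 to the subgraph on such an interval.

**Proposition 3.3** *For any $x=(\alpha,\beta)$ and $x'=(\alpha',\beta')$,*
$$\Phi(x)\Phi(x')\le\Phi(x\wedge x')\Phi(x\vee x').\tag{4}$$

**Proof:** We have
$$U(\alpha)\cup U(\alpha')=U(\alpha\wedge\alpha'),\qquad D(\beta)\cap D(\beta')=D(\beta\wedge\beta'),$$
$$U(\alpha)\cap U(\alpha')=U(\alpha\vee\alpha'),\qquad D(\beta)\cup D(\beta')=D(\beta\vee\beta').$$
Apply Lemma 2.1 with $X=Y=\emptyset$, and then Proposition 3.2. ∎

**Proposition 3.4** *The distance $\delta(s,t)$ is IFR. It is strictly IFR if every $c_e$ is.*

**Proof:** Let $H(d)=P(\delta(s,t)\ge d)$. Fix $d$, and in Lemma 2.1 take
$$U=U'=\{(s,\tau):\tau\ge1\},\qquad D=D'=\{(t,\tau):\tau<d\},$$
$$X=\{(s,0)\},\qquad Y=\{(t,d)\}.$$
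By Proposition 3.2, both factors on the right of (2) equal $H(d)$, and the second factor on the left equals $H(d-1)$.

Let $\mathcal E$ be the event in the first factor on the left. The part of $\mathcal E$ on which $X\not\to Y$ is the event $U\cup X\not\to D\cup Y$, which has probability $H(d+1)$. Hence
$$H(d)^2\ge H(d-1)\big(H(d+1)+\kappa\big),\qquad \kappa=P(\mathcal E\text{ and }X\to Y).\tag{5}$$
This proves the first assertion.

Now suppose that every $c_e$ is strictly IFR and that $P(\delta(s,t)=d)>0$. Then $H(d-1)>0$, so it suffices to prove $\kappa>0$.

Choose values $\gamma_e$ with $P(c_e=\gamma_e)>0$ for which the $(s,t)$-distance is $d$. For $0\le a<\gamma_e$ we have $H_e(a+1)>0$, and so $\rho_e(a)>0$. The strict IFR property gives
$$\rho_e(\gamma_e)=\frac{H_e(\gamma_e-1)H_e(\gamma_e+1)}{H_e(\gamma_e)^2}<1.$$
Consider the finitely many copies with both ends in the time interval $[0,d]$. With positive probability, all those with $a<\gamma_e$ are closed and all those with $a=\gamma_e$ are open.

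On this event there is an open path from $(s,0)$ to $(t,d)$. Moreover, every open path within the interval from a node $(s,\tau)$ to a node $(t,\tau')$ has $\tau'-\tau\ge d$. Thus both $\mathcal E$ and $X\to Y$ occur, and $\kappa>0$. ∎

The following theorem collects these results and admits negative lengths.

**Theorem 3.5** *Let the lengths $c_e$ be independent integer IFR variables with finite minimum values $m_e$. Suppose that no directed cycle has negative length with respect to $m$. Then (4) holds and $\delta(s,t)$ is IFR. If every $c_e$ is strictly IFR, so is $\delta(s,t)$.*

**Proof:** There are integer node potentials $\pi$ with $m_e+\pi_u-\pi_v\ge0$ for every arc $e=(u,v)$. Replace $c_e$ by $c_e+\pi_u-\pi_v$. The new lengths are nonnegative and retain the IFR and strict IFR properties. Each distance changes by a constant, and the argument of $\Phi$ is translated by a fixed vector. Propositions 3.3 and 3.4 now apply. ∎

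**Corollary 3.6** *In first-passage percolation on any countable connected undirected graph, with independent nonnegative integer IFR edge lengths, the passage time between two nodes is IFR.*

**Proof:** In a finite graph, Dijkstra's algorithm examines an edge only from the end that is settled first. Replacing each edge by two opposite arcs, with independent lengths of the same law, therefore preserves the law of the distance. In an infinite graph, the passage time is the limit of the passage times in an exhausting sequence of finite connected subgraphs. Inequality (1) is preserved in the limit. ∎

## 4 The Project Scheduling Problem

Give each arc an integer duration $w_e$. A *schedule* assigns times $T_v$ to the nodes so that $T_v\ge T_u+w_e$ for every arc $e=(u,v)$. We allow cycles and negative durations in order to describe *time windows*: an arc $(u,v)$ of duration $-c$ requires that $u$ occur at most $c$ units after $v$.

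A schedule exists exactly when no cycle has positive duration. In that case let $L(u,v)$ be the duration of a longest $(u,v)$-path, or $-\infty$ if there is none. The completion time is $L(s,t)$.

For $x=(\alpha,\beta)\in\mathbb Z^I\times\mathbb Z^O$, let $\Psi(x)$ be the probability that some schedule meets the release dates $T_u\ge\alpha_u$ for $u\in I$ and the deadlines $T_v\le\beta_v$ for $v\in O$.

### 4.1 Diminishing Returns

**Theorem 4.1** *Let the durations be independent integers with log-concave distribution functions. Suppose that either*

1. *$G$ is acyclic, or*
2. *the durations are bounded above, and no cycle is positive when every duration takes its maximum value.*

*Then $\Psi(x)\Psi(x')\le\Psi(x\wedge x')\Psi(x\vee x')$ for all $x,x'$, and $L(s,t)$ has a log-concave distribution function.*

**Proof:** In case 2, put $c_e=-w_e$, so that $\delta=-L$. The dates can be met exactly when $\alpha_u+L(u,v)\le\beta_v$ for all $u\in I$ and $v\in O$. Thus $\Psi(x)=\Phi(-x)$, and Theorem 3.5 gives both assertions.

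In case 1, let $F_e$ be the distribution function of $w_e$, and condition each $w_e$ to be at most a large integer $n$. The conditional distribution function is $\min\{1,F_e(j)/F_e(n)\}$, which is log-concave. Apply case 2 and let $n\to\infty$. ∎

We can now solve the Margin Problem.

**Corollary 4.2** *In the Margin Problem, let $\ell$ be the delay of the project when every task is late. Then*
$$\frac{R_1}{R_0}>\frac{R_2}{R_1}>\cdots>\frac{R_\ell}{R_{\ell-1}}>1 .$$

**Proof:** Each $-w_e$ is strictly IFR, so $-L(s,t)$ is strictly IFR by Theorem 3.5. Making one more task late raises the completion time by at most one unit. Hence every delay $0,\dots,\ell$ has positive probability, and $R_r^2>R_{r-1}R_{r+1}$ for $1\le r\le\ell$. Finally, $R_\ell=R_{\ell+1}=1$. ∎

The mass function of the delay need not be log-concave. Take two parallel paths of equal nominal length. Let one have eight tasks, each late with probability $1/2$, and let the other have three tasks that are almost certainly late. The probabilities of delays 3, 4, and 5 are then arbitrarily close to $93/256$, $70/256$, and $56/256$, and $70^2<93\cdot56$.

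We next translate the result to the collections counted in [3]. Let $\mathcal C_r$ consist of the arc sets contained in the union of $r$ $(s,t)$-paths, and let $\mathcal D_r$ consist of those contained in the union of $r$ arc-disjoint $(s,t)$-paths. The *failure-odds norm* of a collection is
$$\|\mathcal C\|=\sum_{S\in\mathcal C}\prod_{e\in S}\frac{1-p_e}{p_e}.$$
A graph is *source-sink planar* if $s$ and $t$ are its only source and sink and it can be drawn in the plane with both on the outer face. A *$k$-flow graph* is an acyclic union of $k$ arc-disjoint $(s,t)$-paths.

**Corollary 4.3** *Let $G$ be acyclic and source-sink planar, and let $0<p_e<1$ for every arc.*

1. *If $\ell$ is the largest number of arcs no two of which lie on a common path, then $\|\mathcal C_r\|^2>\|\mathcal C_{r-1}\|\,\|\mathcal C_{r+1}\|$ for $1\le r\le\ell$.*
2. *If $G$ is a $k$-flow graph, then $\|\mathcal D_r\|^2>\|\mathcal D_{r-1}\|\,\|\mathcal D_{r+1}\|$ for $1\le r<k$.*

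**Proof:** Let the arcs fail independently with probabilities $1-p_e$, and let $S$ be the failed set. For any collection $\mathcal C$, we have $P(S\in\mathcal C)=\|\mathcal C\|\prod_e p_e$. Let $G^D$ be the $(s,t)$-dual of $G$, which is acyclic, with terminals $s^*$ and $t^*$.

(1) Two distinct arcs lie on no common path of $G$ exactly when their duals lie on a common path of $G^D$ [3, Section 2.1]. By Dilworth's theorem, $S\in\mathcal C_r$ exactly when every $(s^*,t^*)$-path contains at most $r$ failed arcs. Apply Corollary 4.2 to $G^D$ with nominal times 0.

(2) Removing $j$ arc-disjoint $(s,t)$-paths from a $k$-flow graph leaves a union of $k-j$ such paths. Hence $S\in\mathcal D_r$ exactly when the surviving arcs, with unit capacities, carry a flow of at least $k-r$; see [2].

Give a dual arc length 0 if its primal arc has failed and length 1 otherwise, and add a reverse arc of length 0. By planar duality [11], the maximum surviving flow equals the distance from $s^*$ to $t^*$. This distance is strictly IFR by Theorem 3.5, and it takes each of the values $0,\dots,k$ with positive probability. ∎

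Theorem 4.1 also applies to longest increasing subsequences. In the plane, the next corollary follows from [5].

**Corollary 4.4** *For a homogeneous Poisson process in $[0,1]^n$, the size of a longest chain in the coordinatewise order has a log-concave distribution function.*

**Proof:** Divide the cube into cells of side $2^{-j}$. Make each cell a task of duration 1 if it is occupied and 0 otherwise. Let one task precede another when its cell index is strictly smaller in every coordinate. Almost surely, for all large $j$, the completion time equals the size of a longest chain. Apply Theorem 4.1 and pass to the limit. ∎

### 4.2 Time Windows

The cycle condition in Theorem 4.1 says that the time windows can be met whatever the delays. Prékopa's theorem needs no such condition for log-concave densities, because the feasible combinations of durations and deadline form a convex set. Since the scheduling constraints are totally unimodular, one might expect the same for integer durations. The following theorem shows otherwise.

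**Theorem 4.5** *There is a sequence of networks with time windows, in which every duration is either constant or an independent variable with values 0 and 1, that has the following property. If $R_r$ is the probability that a schedule with $T_t-T_s\le r$ exists, then $R_0>0$ and*
$$R_1/R_0\to1,\qquad R_2/R_1\to\infty .$$

**Proof:** Fix $\lambda$ and $\lambda'$ with $9/10<\lambda<\lambda'<10/11$. The $m$th network has nodes $s,t,o,y$ and, for each $i=1,\dots,m$, two jobs. One job runs from $u_i$ to $u_i'$, and the other from $v_i$ to $v_i'$. Each job is a path of two tasks whose durations are 0 or 1 with equal probability. Let $A_i$ and $B_i$ be the total durations of the two jobs. The remaining arcs are as follows.

| Arcs | Duration |
|---|---|
| $(o,u_i)$, $(o,v_i)$, $(u_i',s)$, $(v_i',y)$ | $0$ |
| $(u_i',v_i)$, $(v_i',u_i)$ | $-1$ |
| $(o,s)$, $(o,y)$, $(y,t)$ | $1$ |
| $(s,o)$ | $\xi-2$ |
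| $(y,o)$ | $\eta-2$ |

Here $\xi,\eta\in\{0,1\}$, with $P(\xi=0)=\theta=\lambda^m$ and $P(\eta=0)=\theta'=(\lambda')^m$. Each of the last two arcs stands for a task of duration 0 or 1 followed by an arc of duration $-2$.

The simple cycles that avoid $o$ have durations $A_i+B_i-2$. Let $K$ be the event that none of them is positive. Let $A$ be the indicator that some $A_i$ equals 2, and define $B$ in the same way. On $K$, the longest simple $(o,s)$-path has duration
$$\max_i\max\{1,\ A_i,\ A_i+B_i-1\}=1+A,$$
and the longest simple $(o,y)$-path has duration $1+B$. A schedule therefore exists exactly when
$$K\text{ occurs},\qquad A+\xi\le1,\qquad B+\eta\le1 .$$
In that case $L(s,t)=(\xi-2)+(1+B)+1=\xi+B$.

Of the 16 outcomes for one pair of jobs, 11 satisfy $A_i+B_i\le2$. Among these, exactly one has $A_i=2$, and exactly one other has $B_i=2$. Thus
$$16^mP(K)=11^m,\qquad 16^mP(K,\ A=B=0)=9^m,$$
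$$16^mP(K,\ A=0)=16^mP(K,\ B=0)=10^m.$$
Separating the feasible outcomes according to the value of $\xi+B$ gives
$$
\begin{aligned}
16^mR_0&=\theta\,10^m,\\
16^m(R_1-R_0)&=\theta\theta'(11^m-10^m)+(1-\theta)\,9^m,\\
16^m(R_2-R_1)&=(1-\theta)\,\theta'(10^m-9^m).
\end{aligned}
$$
By the choice of $\lambda$ and $\lambda'$,
$$\frac{R_1-R_0}{R_0}\le\Big(\frac{11\lambda'}{10}\Big)^m+\Big(\frac{9}{10\lambda}\Big)^m\to0,
\qquad
\frac{R_2-R_1}{R_0}\sim\Big(\frac{\lambda'}{\lambda}\Big)^m\to\infty .$$
The two limits in the theorem follow. ∎

## 5 Summary and Further Challenges

### 5.1 Log-Concavity

For independent integer lengths and durations, we have shown the following.

- Shortest paths preserve the IFR and strict IFR properties, provided the lengths are bounded below and no cycle can be negative.
- Completion times preserve log-concavity of the distribution function in acyclic networks. They also do so when the durations are bounded above and the time windows can always be met.
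- In the Margin Problem, the returns decrease strictly until the reliability is 1.
- If delays can make the time windows infeasible, the first unit of margin can be almost worthless while the second multiplies the reliability by an arbitrarily large factor.

Our treatment of flows and path subsets uses planar duality, so it does not cover those problems on nonplanar graphs.

We leave two questions about acyclic projects unanswered. First, write $R_r/\prod_e p_e$ as a polynomial $Q_r$ in the failure odds. Does $Q_r^2-Q_{r-1}Q_{r+1}$ always have nonnegative coefficients? Second, for a fixed deadline, is the reliability log-concave in the number of units by which a single task is shortened?

### 5.2 Application to Performability Analysis

For a source-sink planar project network whose paths all have the same nominal length, the algorithms of [2, 3] compute $R_1$ and $R_2$ in polynomial time. Corollary 4.2 turns these two values into a bound for every larger margin:
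$$R_r\le R_2\,(R_2/R_1)^{r-2}\qquad(r\ge2).$$
The two-path computation can thus certify that a proposed margin is too small for a reliability target. Corollary 4.3 gives the same bound for source-sink planar $k$-flow graphs and $r\le k$.

Theorem 4.1 also bears on the choice of several dates at once. Under its hypotheses, $\log\Psi$ is supermodular and is unchanged when all dates are shifted equally. It is therefore *L-concave* in the sense of Murota [12]. It remains L-concave after convex costs of differences between dates are subtracted. By the optimality criterion for such functions [12, Chapter 7], a choice of dates with $\Psi>0$ maximizes the resulting objective exactly when no set of dates can be profitably postponed by one unit.

## References

[1] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43:183–185, 1978.

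[2] M. O. Ball, J. N. Hagstrom, and J. S. Provan. Threshold reliability of networks with small failure sets. *Networks*, 25:101–115, 1995.

[3] M. O. Ball, J. N. Hagstrom, and J. S. Provan. Two-path subsets: Efficient counting and applications to performability analysis. Technical Report T.R. 96-77, 1996.

[4] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, New York, 1975.

[5] J. Baslingker, M. Krishnapur, and M. Madiman. Log-concavity in one-dimensional Coulomb gases and related ensembles. arXiv:2412.15116.

[6] V. Belitsky, P. A. Ferrari, N. Konno, and T. M. Liggett. A strong correlation inequality for contact processes and oriented percolation. *Stochastic Processes and their Applications*, 67:213–225, 1997.

[7] J. van den Berg, O. Häggström, and J. Kahn. Some conditional correlation inequalities for percolation and related processes. *Random Structures and Algorithms*, 29:417–435, 2006.

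[8] J. van den Berg and J. Kahn. A correlation inequality for connection events in percolation. *Annals of Probability*, 29:123–126, 2001.

[9] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 22:556–569, 1985.

[10] S. E. Dreyfus. An appraisal of some shortest-path algorithms. *Operations Research*, 17:395–412, 1969.

[11] R. Hassin. Maximum flow in $(s,t)$ planar networks. *Information Processing Letters*, 13:107, 1981.

[12] K. Murota. *Discrete Convex Analysis.* SIAM, Philadelphia, 2003.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.

[14] D. Richardson. Random growth in a tessellation. *Proceedings of the Cambridge Philosophical Society*, 74:515–528, 1973.
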